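# Critical missing rates for the central mean subspace when a multivariate response is missing at random in Rubin's sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Xu and Liang estimate the central mean subspace from $q$ incompletely observed responses, assuming that missingness depends only on the covariates. We determine how far this can be extended to mechanisms that also depend on the observed responses. Suppose that the mechanism is known and that each response is missing with probability at most $\rho$, given the full data. The worst-case fraction of information retained about the regression function of one response is exactly
$$\min\big[1-\rho,\ (q-1)\{1-(q-1)\rho\}_+\big],$$
and an explicit thinning rule attains it. The central mean subspace is identified under every such mechanism if and only if $\rho<1/(q-1)$. At independent errors, with unknown interactions of order at most $D\ge2$, the fraction is $1-\rho$ for $\rho\le1/D$, and it is zero for any larger $\rho$ once $q$ is large. For normal errors with unknown covariance, it is $e^{-\Theta(q)}$ for every fixed $\rho\in(0,1)$. If the true covariance is diagonal, it is $1-\rho$ for $\rho\le1/2$ and $e^{-\Theta(q)}$ for fixed $\rho\in(1/2,1)$.

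*AMS subject classifications:* primary 62H12; secondary 62D10, 62G20.

*Keywords:* Central mean subspace; Information bound; Missing at random; Multivariate response; Nonmonotone missing data.

## 1. Introduction

Many studies record several outcomes $\mathbf y=(Y_1,\dots,Y_q)^\top$ together with covariates $\mathbf x\in\mathbb R^p$. The central mean subspace of Cook and Li [4] is the smallest space $\mathrm{span}(\boldsymbol\beta)$ for which $E(\mathbf y|\mathbf x)=\mathbf m(\boldsymbol\beta^\top\mathbf x)$. Its dimension is the structural dimension. With complete data, Ma and Zhu [10] studied efficient estimation for $q=1$, and Zhu and Zhong [18] treated $q>1$ by profile least squares.

Fan et al. [6] allowed the responses to be missing. Their method needs no complete cases, since their Condition (C5) only bounds the observation probability of each single response away from zero. If that probability is at least $1-\rho$, each response keeps at least a fraction $1-\rho$ of its information, however large $q$ is. They motivate their model by the missing at random (MAR) condition of Rubin [13], but work under conditional independence of $\mathbf y$ and the missingness indicators given $\mathbf x$. The two conditions agree when $q=1$. When $q>1$, Rubin's condition also allows one response to be skipped because of the observed value of another.

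The standard theory for Rubin's condition rests on complete cases. Robins et al. [12] and Sun and Tchetgen Tchetgen [15] assume that the conditional probability of a complete case is bounded away from zero. Missing rates of at most $\rho$ only guarantee that this probability is at least $1-q\rho$. Gill et al. [7] studied existence and uniqueness of MAR representations, and Chérief-Abdellatif and Näf [3] and Zou et al. [19] recently obtained rates for estimating the joint density. Xu et al. [17] remark that, for mechanisms such as missing completely at random, it can suffice to observe the variables in the target. For normal data, Kenward and Molenberghs [8] showed that mean and covariance parameters need not be orthogonal under MAR. Bhattacharyya et al. [1] gave polynomial sample bounds for two classes of known censoring rules. To our knowledge, the information guaranteed by the individual missing rates under Rubin's condition has not been determined.

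In this article, we determine it exactly. In the worst case, Rubin's condition costs nothing extra up to $\rho=1/q$, where the complete case bound has already fallen to zero. The guaranteed information then decreases linearly and vanishes at $\rho=1/(q-1)$, where identification fails. We also find the critical rates when the errors have interactions of bounded order or are normal.

Section 2 states the results, Section 3 illustrates them, and Section 4 concludes. The proofs are in the Appendices.

## 2. Methodology

Let $q\ge2$, $0<\rho<1$ and $[q]=\{1,\dots,q\}$. Let $R\subseteq[q]$ index the observed responses. The data are independent copies of $O=(\mathbf x,R,\mathbf y_R)$. We write $\mathcal G(q,\rho)$ for the class of mechanisms $g=(g_r)_{r\subseteq[q]}$ satisfying the following conditions.

(A1) $P(R=r|\mathbf x,\mathbf y)=g_r(\mathbf x,\mathbf y_r)$, where the $g_r$ are nonnegative and measurable, and they sum to one at every $(\mathbf x,\mathbf y)$.

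(A2) $\sum_{r\not\ni k}g_r(\mathbf x,\mathbf y_r)\le\rho$ for every $k$ and every $(\mathbf x,\mathbf y)$.

**Remark 2.1.** Condition (A1) is called everywhere MAR in [14]. When $g$ depends only on $\mathbf x$, (A2) is the positivity requirement in (C5) of [6]. We treat $g$ as known unless stated otherwise, as the omniscient method of [6] does. The negative results therefore also hold when $g$ is unknown.

Define
$$
\tau=\tau(q,\rho)=\begin{cases}1-\rho,&\rho\le 1/q,\\ (q-1)\{1-(q-1)\rho\},&1/q<\rho<1/(q-1),\\ 0,&\rho\ge1/(q-1).\end{cases}\tag{2.1}
$$
This equals the expression in the abstract. The first theorem removes the dependence of missingness on $\mathbf y$ by discarding some observed values.

**Theorem 2.1.** *Let $g\in\mathcal G(q,\rho)$. For each $k$ there is a function $a_k(O)\in[0,1]$, determined by $g$ and $\rho$ and vanishing when $k\notin R$, such that $E\{a_k(O)|\mathbf x,\mathbf y\}=\tau$ for every $(\mathbf x,\mathbf y)$.*

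Retain $Y_k$ with probability $a_k(O)$, and let $\delta_k^*$ indicate retention. Then $P(\delta^*_k=1|\mathbf x,Y_k)=\tau$, which is the coordinatewise selection model of [6] with a constant selection probability. If $\tau>0$, the fully observed vector $(\delta_k^*Y_k/\tau)_{k\le q}$ has the same conditional mean as $\mathbf y$, and hence the same central mean subspace.

To show that $\tau$ cannot be increased, we compare Fisher informations. Let $P$ be a law of $(\mathbf x,\mathbf y)$, with errors $\boldsymbol\varepsilon=\mathbf y-E(\mathbf y|\mathbf x)$ and $0<\sigma_1^2(\mathbf x)=E(\varepsilon_1^2|\mathbf x)<\infty$. A score is a function $h\in L^2(P)$ with $E(h|\mathbf x)=0$. It moves the regression function of $Y_1$ in the direction $\dot\mu(\mathbf x)=E(\varepsilon_1h|\mathbf x)$. Under (A1) the observed score is $h_R$, where $h_r=E(h|\mathbf x,\mathbf y_r)$. Put
$$
I_g(h)=\sum_rE(g_rh_r^2),\qquad J(h)=E\{\dot\mu^2(\mathbf x)/\sigma_1^2(\mathbf x)\}.
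$$
Here $I_g(h)$ is the information in $O$. The benchmark $J(h)$ is the least information about the direction $\dot\mu$ in a fully observed pair $(\mathbf x,Y_1)$.

The *worst-case efficiency* is the infimum of $I_g(h)/J(h)$ over $g\in\mathcal G(q,\rho)$ and over pairs $(P,h)$ with $J(h)>0$. We denote it as follows, according to the pairs allowed.

(M1) $e_{\rm all}(q,\rho)$: all pairs.

(M2) $e_D(q,\rho)$: the errors are independent given $\mathbf x$ under $P$, and $h$ is a sum of square integrable functions, each involving $\mathbf x$ and at most $D$ responses.

(M3) $e_{\rm nor}(q,\rho)$: $\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ is independent of $\mathbf x$, and $h$ is a score of the normal model with unknown mean function and unknown, constant, nonsingular $\boldsymbol\Sigma$.

(M4) $e_{\rm diag}(q,\rho)$: as in (M3), with the true $\boldsymbol\Sigma$ diagonal. All entries of $\boldsymbol\Sigma$ remain unknown.

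**Theorem 2.2.** *For all $q\ge2$ and $0<\rho<1$, $e_{\rm all}(q,\rho)=\tau(q,\rho)$.*

The point at which the information vanishes is also the threshold for identification.

**Theorem 2.3.** *(a) Let $\rho<1/(q-1)$ and $g,g'\in\mathcal G(q,\rho)$. If $(P,g)$ and $(P',g')$ give the same law of $O$, then $P$ and $P'$ give the same law of $(\mathbf x,Y_k)$ for each $k$. Thus the central mean subspace is identified even if $g$ is unknown.*

*(b) Let $\rho\ge1/(q-1)$. There is a $g\in\mathcal G(q,\rho)$, never deleting more than one response, with the following property. For every law of $\mathbf x$ and every measurable $\mu$ with $|\mu|\le1/\{6(q-1)\}$, there is a conditional law of $\mathbf y$ with*
$$E(\mathbf y|\mathbf x)=(\mu(\mathbf x),0,\dots,0)^\top,\qquad E(Y_k^2|\mathbf x)=1\quad(k\in[q]),$$
*under which $O$ has the same law as when $\mathbf y\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $\mathbf x$.*

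In case (b), neither the subspace nor the structural dimension can be estimated consistently. The next two theorems show how much is recovered by restricting the errors.

**Theorem 2.4.** *Let $D\ge2$. If $\rho\le1/D$, then $e_D(q,\rho)=1-\rho$ for every $q$. If $\rho>1/D$, then $e_D(q,\rho)=0$ for all $q\ge q_0(D,\rho)$.*

**Theorem 2.5.** *Fix $\rho\in(0,1)$. There are positive constants $c,C,q_0$, depending only on $\rho$, such that*
$$e^{-Cq}\le e_{\rm nor}(q,\rho)\le e^{-cq}\qquad(q\ge q_0).$$
*If $\rho>1/2$, the same bounds hold for $e_{\rm diag}(q,\rho)$. If $\rho\le1/2$, then $e_{\rm diag}(q,\rho)=1-\rho$ for every $q$.*

The examples behind these theorems give lower bounds for estimating $\boldsymbol\beta$. Fix any law of $\mathbf x$ and a curve of scalar index models $\mu_t(\mathbf x)=m_t(\boldsymbol\beta_t^\top\mathbf x)$, where $t$ is proportional to the change in one free entry of $\boldsymbol\beta$. Assume that
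$$\sup_{\mathbf x}|\mu_t(\mathbf x)-\mu_0(\mathbf x)-ts(\mathbf x)|=o(t),\qquad |s|\le1,\qquad Es^2>0.\tag{2.2}$$

**Corollary 2.1.** *Suppose that (2.2) holds and $A<1/\tau$, where $1/0=\infty$. There are $g\in\mathcal G(q,\rho)$ and laws $P_t$ with $E_t(\mathbf y|\mathbf x)=(\mu_t(\mathbf x),0,\dots,0)^\top$ such that every sequence of estimators satisfies*
$$\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|t|\le b/\sqrt n}nE_t(\hat t_n-t)^2\ge A/Es^2 .$$
*For $q\ge q_0(\rho)$, there is another such family, with normal errors independent of $\mathbf x$ for every $t$, for which the left side is at least $e^{c(\rho)q}$.*

**Remark 2.2.** If only $Y_1$ depends on $\mathbf x$ and its selection probability is a constant $\pi_1$, the covariance in Theorem 2.1 of [6] is the complete data covariance divided by $\pi_1$. Thinning achieves $\pi_1=\tau$. Corollary 2.1 shows that no use of the other responses can guarantee an inflation factor below $1/\tau$.

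## 3. Numerical illustration

Table 1 evaluates (2.1) for the response dimensions used in the simulations of [6].

**Table 1.** Guaranteed fraction of information for one response.

| $q$ | $\rho$ | Missingness depending on $\mathbf x$ only | Complete case bound $(1-q\rho)_+$ | Exact value under (A1)–(A2) |
|---|---|---|---|---|
| 3 | 0.30 | 0.70 | 0.10 | 0.70 |
| 3 | 0.40 | 0.60 | 0 | 0.40 |
| 6 | 0.10 | 0.90 | 0.40 | 0.90 |
| 6 | 1/6 | 5/6 | 0 | 5/6 |
| 6 | 0.18 | 0.82 | 0 | 0.50 |
| 6 | 0.20 | 0.80 | 0 | 0 |

A simple protocol produces the zero in the last row. Pick one of $Y_2,\dots,Y_6$ at random, postpone it, and measure the other four. If any of the four exceeds a cutoff, measure $Y_1$ and omit the postponed response. Otherwise measure the postponed response, and then measure $Y_1$ only if that response is also below the cutoff.

Each response is missing with conditional probability at most $1/5$. Every decision uses only values already measured, so this is a randomized monotone mechanism in the sense of Robins and Gill [11]. It is the case $\mathcal C=\{\mathbf 0\}$, $\eta=0$ of Appendix B.

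## 4. Concluding remarks

Without restrictions on the errors, the consistency results of [6] cannot be extended to Rubin's condition unless $\rho<1/(q-1)$. The guarantee $1-\rho$ for a single response extends unchanged when $\rho\le1/q$.

The thinning rule needs $g$. For unknown $g$ we prove identification, but no rate. The mechanisms in Theorem 2.5 are adversarial and its constants are not optimized. That theorem describes how the asymptotic variance grows with $q$, and it is not a finite sample bound.

## Appendix A. Proof of Theorem 2.1

Take $k=1$ and fix $(\mathbf x,\mathbf y)$. Let $w_M=g_{[q]\setminus M}$ be the probability that the missing set is $M$, and write $w_j=w_{\{j\}}$. When the missing set is $M$, every $w_{M'}$ with $M'\supseteq M$ can be computed from $O$.

It therefore suffices to find numbers $c_M\in[0,w_M]$, for $M\not\ni1$, that sum to $\tau$, with each $c_M$ a function of $(w_{M'})_{M'\supseteq M}$. We then put $a_1=c_M/w_M$, with $0/0=0$. The case $\tau=0$ is trivial.

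*The case $\rho\le1/q$.* Let $v$ be the sum of $w_M$ over nonempty $M\not\ni1$. Put $c_M=w_M$ for these sets and $c_\emptyset=1-\rho-v$. By (A2), $v\le(q-1)\rho\le1-\rho$ and $v+w_\emptyset\ge1-\rho$. Hence $0\le c_\emptyset\le w_\emptyset$.

*The case $1/q<\rho<1/(q-1)$.* Put $\eta=1-(q-1)\rho$ and $\theta=\eta/\rho\in(0,1)$. For $M\not\ni1$ with $|M|\ge2$, set $c_M=\theta w_M$. For $j\ge2$, set
$$
b_j=\sum_{M\ni j,\ M\not\ni1,\ |M|\ge2}\frac{c_M}{|M|},\qquad c_{\{j\}}=\min(w_j,\eta-b_j),\qquad c_\emptyset=\sum_{j\ge2}(\eta-b_j-w_j)_+ .
$$
By (A2), $b_j\le\theta\rho=\eta$, so all these numbers are nonnegative. They have the required dependence on $w$, and
$$\sum_Mc_M=\sum_{j\ge2}\{b_j+c_{\{j\}}+(\eta-b_j-w_j)_+\}=(q-1)\eta=\tau.$$

It remains to prove that $c_\emptyset\le w_\emptyset$. Let $L=\{j\ge2:b_j+w_j<\eta\}$ and $l=|L|$. We may assume $l\ge1$. Put $v=\sum_{M\subseteq L,|M|\ge2}w_M$, so that $\sum_{j\in L}b_j\ge\theta v$. Fix $j_0\in L$. Every set counted in $v$ meets $L\setminus\{j_0\}$, so $v\le(l-1)\rho$. A union bound over the $q-l$ responses outside $L$ gives
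$$w_\emptyset+\sum_{j\in L}w_j+v\ge1-(q-l)\rho=\eta+(l-1)\rho .$$
Consequently,
$$w_\emptyset-c_\emptyset=w_\emptyset+\sum_{j\in L}(w_j+b_j)-l\eta\ge(1-\theta)\{(l-1)\rho-v\}\ge0.\qquad\square$$

## Appendix B. Proofs of Theorems 2.2 and 2.3

All our upper bounds on efficiency use a base law with $Y_1=\mu_0(\mathbf x)+\varepsilon_1$. The variables $\mathbf x$, $\varepsilon_1\sim\mathcal N(0,1)$ and $\mathbf y_{-1}=(Y_2,\dots,Y_q)^\top$ are independent. The vector $\mathbf y_{-1}$ is standard normal unless another covariance is specified. The scores have the form
$$h=\varepsilon_1S(\mathbf x,\mathbf y_{-1}),\qquad E(S|\mathbf x)=s(\mathbf x),\tag{B.1}$$
where $s$ is any given function with $|s|\le1$ and $Es^2>0$. Then $J(h)=Es^2$, and $h_r=0$ whenever $1\notin r$.

Taking $S=s$ and deleting only $Y_1$, with constant probability $\rho$, shows that all four efficiencies are at most $1-\rho$.

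**Proof of Theorem 2.2.** For the lower bound, let $\tau>0$ and take any $(P,h)$ and $g$. The variable $W=a_1(O)\varepsilon_1/\tau$ is a function of $O$. By Theorem 2.1 and $a_1^2\le a_1$,
$$E(Wh_R|\mathbf x)=E(Wh|\mathbf x)=\dot\mu(\mathbf x),\qquad E(W^2|\mathbf x)\le\sigma_1^2(\mathbf x)/\tau .$$
The conditional Cauchy–Schwarz inequality gives $I_g(h)\ge\tau J(h)$.

For the upper bound, put $N=q-1$. Since $\mathcal G(q,\rho)$ increases with $\rho$, it remains to treat $1/q\le\rho\le1/N$. Then $\eta=1-N\rho$ lies in $[0,\rho]$.

Let $z_j$ indicate that $Y_{j+1}$ exceeds the upper $\alpha$ quantile of $\mathcal N(0,1)$, and let $p_\alpha$ be the probability mass function of $\mathbf z\in\{0,1\}^N$. Let $\mathcal C\subseteq\{0,1\}^N$ be a nonempty set of words of even weight, with pairwise Hamming distances at least four. The $j$th edge through $\mathbf z$ consists of $\mathbf z$ and the word obtained by flipping $z_j$. This edge does not depend on $z_j$. Define $g$ as follows.

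- Only $Y_{j+1}$ is missing with probability $\eta$ if the $j$th edge meets $\mathcal C$, and with probability $\rho$ otherwise.
- Only $Y_1$ is missing with probability $0$, $\rho$ or $\eta$, according as the distance from $\mathbf z$ to $\mathcal C$ is $0$, $1$ or larger.
- Nothing is missing with probability $(1-N\eta)1\{\mathbf z\in\mathcal C\}$.

A word at distance one has exactly one neighbor in $\mathcal C$. In the three cases, the probabilities therefore sum to $N\eta+(1-N\eta)$, $(N-1)\rho+\eta+\rho$ and $N\rho+\eta$. All three equal one, so $g\in\mathcal G(q,\rho)$.

Put
$$\nu(\mathbf z)=(-1)^{1+\sum_jz_j}\,1\{\mathbf z\notin\mathcal C\}/|\mathcal C|,\qquad \chi=\nu/p_\alpha .$$
Then $E\chi=\sum_{\mathbf z}\nu(\mathbf z)=1$. Moreover, $\nu$ vanishes on $\mathcal C$ and sums to zero over every edge that misses $\mathcal C$. Take $S=s\chi$. The observed score is zero unless some $Y_{j+1}$ is missing and the $j$th edge meets $\mathcal C$.

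Choose $\mathcal C=\{\mathbf 0\}$. For each $j$, that event has probability $\eta(1-\alpha)^{N-1}$, and on it the observed score is $s\varepsilon_1/(1-\alpha)^{N-1}$. Hence
$$I_g(h)/J(h)=N\eta/(1-\alpha)^{N-1}.$$
This tends to $\tau$ as $\alpha\to0$. $\square$

**Proof of Theorem 2.3.** (a) The first step is a version of the uniqueness argument in [7]. Let $p_r,p'_r$ be the densities of $(\mathbf x,\mathbf y_r)$ under $P,P'$ with respect to a common measure. By assumption, $g_rp_r=g'_rp'_r$. Each of the four pairings of a law with a mechanism gives a probability distribution for $O$, so
$$\sum_r\int\Big(\sqrt{g_rp'_r}-\sqrt{g'_rp_r}\Big)^2=1+1-2\sum_r\int g_rp_r=0 .$$
Thus $g_rp_r'=g_r'p_r$. Their product is $(g_rp_r)^2$, so $g_rp'_r=g_rp_r$. In other words, $(P',g)$ and $(P,g)$ give the same law of $O$.

For bounded $f$, Theorem 2.1 gives $E\{a_k(O)f(\mathbf x,Y_k)\}=\tau Ef(\mathbf x,Y_k)$ under both pairs. Since $\tau>0$, the claim follows.

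(b) Use the mechanism above with $\rho=1/N$, $\eta=0$ and $\alpha=1/2$. For $\mathcal C$ take a shortened extended Hamming code. Specifically, choose distinct $\mathbf v_1,\dots,\mathbf v_N\in\mathbb F_2^l$ with $2^l<2N$, and let
$$\mathcal C=\Big\{\mathbf z:\ \sum_jz_j=0,\ \sum_jz_j\mathbf v_j=\mathbf 0\pmod 2\Big\}.$$
This linear code has no word of odd weight or of weight two, and $|\mathcal C|\ge2^{N-1-l}$. Hence $|\chi|\le2^N/|\mathcal C|<4N$.

Let $\phi$ be the standard normal density on $\mathbb R^q$, and give $\mathbf y$ the conditional density
$$\phi(\mathbf y)\{1+\sqrt{\pi/2}\,\mu(\mathbf x)\,\mathrm{sign}(y_1)\chi(\mathbf z)\}.$$
It is positive because $4\sqrt{\pi/2}<6$. It integrates to one and has the stated moments. The perturbation integrates to zero over $y_1$, and over $y_{j+1}$ when the $j$th edge misses $\mathcal C$. It also vanishes when $\mathbf z\in\mathcal C$. Since $\eta=0$, these cases cover every pattern that can occur. The law of $O$ therefore does not depend on $\mu$. $\square$

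## Appendix C. Proof of Theorem 2.4

**Lemma C.1.** *Let $u_r(\mathbf x,\mathbf y_r)\ge0$ for $r\subseteq\{2,\dots,q\}$. Suppose that, everywhere, $u:=\sum_ru_r\le1$ and $\sum_{r\not\ni j}u_r\le\rho$ for each $j\ge2$. Then there is a $g\in\mathcal G(q,\rho)$ for which every score (B.1) satisfies*
$$I_g(h)\le\sum_rE(u_rS_r^2)+E(S^21\{u<1-\rho\}),\qquad S_r=E(S|\mathbf x,\mathbf y_r).$$

**Proof.** Give the pattern $\{1\}\cup r$ probability $u_r$. Add $(1-\rho-u)_+$ to the complete pattern, and give the pattern $\{2,\dots,q\}$ probability $\min(\rho,1-u)$. These probabilities sum to one. Condition (A1) holds because $u$ does not involve $Y_1$. Condition (A2) and the bound follow directly. $\square$

**Proof of Theorem 2.4.** Let $\rho\le1/D$, and let $(P,h)$ satisfy (M2). Write $\Delta_kh=h-E(h|\mathbf x,\mathbf y_{[q]\setminus\{k\}})$. The Efron–Stein inequality [5], applied given $(\mathbf x,\mathbf y_r)$, states that
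$$\mathrm{var}(h|\mathbf x,\mathbf y_r)\le\sum_{k\notin r}E\{(\Delta_kh)^2|\mathbf x,\mathbf y_r\}.$$
Multiply by $g_r$, take expectations and sum over $r$. By (A2),
$$Eh^2-I_g(h)\le\rho\sum_kE(\Delta_kh)^2.$$

Let $h=\sum_{1\le|A|\le D}h^A$ be the orthogonal Hoeffding decomposition given $\mathbf x$. Since $\Delta_kh=\sum_{A\ni k}h^A$,
$$I_g(h)\ge\sum_A(1-\rho|A|)E(h^A)^2\ge(1-\rho)E(h^{\{1\}})^2\ge(1-\rho)J(h).$$
The last step is the Cauchy–Schwarz inequality. The matching upper bound was noted after (B.1).

Now let $\rho>1/D$. Put $b=D-1$ and $\lambda=\min(1,b\rho)$, so that $\lambda>1-\rho$. Split $\mathbf y_{-1}$ into $N=\lfloor(q-1)/b\rfloor$ blocks $(Y_{j1},\dots,Y_{jb})$. Leftover responses are always observed. Take $q$ so large that $\lambda(1-2/N)\ge1-\rho$.

We use the familiar device of additive secret sharing. With $\Phi$ the standard normal distribution function, let $V_j=\sum_l\Phi(Y_{jl})\bmod1$. It is uniform and independent of any $b-1$ members of its block. Put
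$$S=s(\mathbf x)\Big\{1+\sum_{j=1}^N\big(\alpha^{-1}1\{V_j\le\alpha\}-1\big)\Big\}.$$
The resulting score satisfies (M2) and (B.1).

For each $i\le N$ and $l\le b$, let $r(i,l)$ omit position $l$ from every block except block $i$. Give it weight $\lambda1\{V_i>\alpha\}/(Nb)$, adding weights when patterns coincide. Each response is omitted with total weight at most $\lambda/b\le\rho$. Also, $S_{r(i,l)}=0$ whenever the weight is positive.

Finally, $u<1-\rho$ requires $V_j\le\alpha$ for at least three blocks. Lemma C.1 gives $I_g(h)\le(1+N/\alpha)^2(N\alpha)^3$, which tends to zero with $\alpha$. $\square$

## Appendix D. Proof of Theorem 2.5

In the normal model, $S$ must be affine in $\mathbf y_{-1}$. We therefore select responses whose weighted sum almost cancels $s$. It is known that random subset sums approximate a target exponentially well; see Lueker [9]. Here the selection must also be MAR at every data point, and it must succeed with high probability for all data outside an exponentially unlikely set.

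In both lemmas, $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_N)$.

**Lemma D.1.** *There are absolute constants $K_0\ge1$ and $c_0>0$ with the following property. For all large $N$, there are $a_j,p_j\in[0,1]$ such that, with $T=e^{c_0N}$ and with probability at least $1-e^{-N/2}$,*
$$\int_0^T(1+\omega)\exp\Big[-\tfrac12\sum_jp_j\{1-|\cos(\omega a_jz_j/2)|\}\Big]d\omega\le K_0,\qquad\sum_jp_ja_j|z_j|\le3.\tag{D.1}$$

**Proof.** For $\theta\ge1$, the density of $\theta z_1/2$ reduced modulo $\pi$ is at most $\sqrt{2/\pi}+1/\pi<2$, by unimodality. Also, $1-\cos v\ge v^2/3$ for $|v|\le\pi/2$. Hence
$$E\exp[-\lambda\{1-|\cos(\theta z_1/2)|\}]\le7\lambda^{-1/2}\qquad(\lambda>0).\tag{D.2}$$

Put $b=e^{32}$, $c_0=1/(4b)$, $b_i=b^{2^{i-1}}$ and $\omega_i=b_i^4$. Let $I$ be the last index with $\omega_I<N$. Then $2^I\le\ln N$ and $N\le\omega_{I+1}<N^2$. Form disjoint groups of indices as follows.

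- Group $i\le I$ has $N_i=\lceil N2^{-i-2}\rceil$ members, with $a_j=1/\omega_i$ and $p_j=b_i^2/N_i$.
- Group $I+1$ has $\lceil N/2\rceil$ members, with $a_j=1/\omega_{I+1}$ and $p_j=1$.

The other indices have $a_j=p_j=0$. For large $N$ the groups fit in $[N]$, and $N_i>\sqrt N>b_i^2$ for $i\le I$.

Let $F_i(\omega)\le1$ be the factor contributed by group $i$ to the exponential in (D.1). For $i\le I$, put
$$A_i=\int_{\omega_i}^{\omega_{i+1}}(1+\omega)F_i(\omega)\,d\omega,\qquad k=2N_i/b_i\ge1.$$
By (D.2), $EF_i(\omega)^k\le(7b_i^{-1/2})^{N_i}$ on this interval. Its mass under $(1+\omega)d\omega$ is at most $b_i^{16}$. Jensen's and Markov's inequalities give
$$P(A_i>1/b_i)\le b_i^{17k}(7b_i^{-1/2})^{N_i}=(7b_i^{34/b_i-1/2})^{N_i}\le b_i^{-N_i/4}\le e^{-N}.$$
For $A_{I+1}=\int_{\omega_{I+1}}^T(1+\omega)F_{I+1}(\omega)\,d\omega$, the same argument with $k=2b$ gives
$$P(A_{I+1}>1)\le T^{4b}(7b^{-1/2})^{N/2}\le e^{-N}.$$
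Outside these events, the integral in (D.1) is at most $K_0=\omega_1^2+2$.

Finally,
$$\sum_jp_j^2a_j^2\le\sum_{i\le I}\frac{1}{b_i^{4}N_i}+\frac{\lceil N/2\rceil}{N^2}\le\frac1N.$$
Since $P(\|\mathbf z\|>3\sqrt N)\le e^{-2N}$, the Cauchy–Schwarz inequality gives the second bound. The total failure probability is at most $(I+2)e^{-N}\le e^{-N/2}$. $\square$

**Lemma D.2.** *For each $\gamma\in(0,1)$ there is a $c>0$ such that the following holds for all large $N$. There are $\mathbf a\in[0,1]^N$, a set $\mathcal Z$ with $P(\mathbf z\notin\mathcal Z)\le e^{-cN}$, and measurable functions $w_r(\mathbf z_r;s)\ge0$, for $r\subseteq[N]$ and $s\in\mathbb R$, such that*

*(a) $\sum_rw_r\le1$ for all $\mathbf z$ and $s$;*

*(b) $\sum_rw_r\cdot(s+\sum_{j\in r}a_jz_j)^2\le e^{-cN}$ for all $\mathbf z$ and $s$;*

*(c) $\sum_rw_r\ge1-\gamma$ for $\mathbf z\in\mathcal Z$ and $|s|\le3$.*

**Proof.** Put $K=16K_0/\gamma$, $B=4+48/\gamma$ and $\kappa=\gamma/(16BK)$. Form three disjoint parts of $[N]$, numbered 0, 1 and 2, each of size $N'=\lfloor N/3\rfloor$. Leftover indices have $a_j=0$ and are never selected. Parts 1 and 2 each carry the numbers $a_j,p_j$ of Lemma D.1 for $N'$, and $T=e^{c_0N'}$.

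In part 0, put $a_j=1$ and form $\lfloor N'/\ell\rfloor$ disjoint strings of length $\ell$. Call a string good if its partial sums come within $\kappa$ of every point of $[-B,B]$. By recurrence of the normal random walk, we can fix $\ell=\ell(\gamma)$ so that a string is good with probability at least $1-\kappa$.

Let $\mathcal Z$ be the set where (D.1) holds in parts 1 and 2 and at least a fraction $1-2\kappa$ of the strings are good. Lemma D.1 and Hoeffding's inequality give the required bound on $P(\mathbf z\notin\mathcal Z)$.

*Construction.* Fix $\mathbf z$ and $s$. For the rest of the proof, probabilities refer to the following independent auxiliary choices:

- a uniformly chosen string;
- a target $v$, uniform on $[-B,B]$;
- variables $G_j\sim\mathrm{Bernoulli}(p_j)$ and $\xi_j\sim\mathrm{Bernoulli}(1/2)$, for $j$ in parts 1 and 2.

Read the chosen string in order, stopping when its partial sum $U_0$ first comes within $\kappa$ of $v$, or when the string ends. Let $\mathcal E_0$ be the event $|U_0-v|\le\kappa$. Select the indices read and those with $G_j\xi_j=1$. Call the selected set $\hat r$.

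For $i=1,2$, let $\mathbf v_i=(G_ja_jz_j)_j$ and $U_i=\sum_j\xi_jG_ja_jz_j$, with $j$ ranging over part $i$. Let $\mathbf v_1'=(\xi_jG_ja_jz_j)_j$, with $j$ ranging over part 1. Define
$$H(\mathbf t)=\int_0^T(1+\omega)\prod_j|\cos(\omega t_j/2)|\,d\omega,\qquad\psi(x)=\frac{1-\cos Tx}{\pi Tx^2}.$$
Note that $H(\mathbf v_1)\le H(\mathbf v_1')$. The Fejér density $\psi$ has Fourier transform $(1-|\omega|/T)_+$. Therefore $f_i(x)=E\{\psi(x+U_i)|G\}$ is a probability density, and Fourier inversion gives $|f_i'|\le H(\mathbf v_i)$. Put
$$\Lambda=2B\,\psi(s+U_0+U_1+U_2)\,1_{\mathcal E_0}1\{H(\mathbf v_1')\le K\},\qquad w_r=\frac{E(\Lambda1\{\hat r=r\})}{1+\gamma/8}.$$
Given the auxiliary choices, $\Lambda1\{\hat r=r\}$ depends only on $s$ and $\mathbf z_r$. Hence so does $w_r$.

*Proof of (b).* We have $U_0+U_1+U_2=\sum_{j\in\hat r}a_jz_j$ and $x^2\psi(x)\le2/(\pi T)$. The sum in (b) is thus at most $4B/(\pi T)$.

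*Proof of (a).* Condition on everything except $v$ and the $\xi_j$ of part 1. If $H(\mathbf v_1)>K$, then $\Lambda=0$. Otherwise $f_1$ is $K$-Lipschitz, and the conditional mean of $\Lambda$ is at most
$$\int_{-B}^B1_{\mathcal E_0}f_1(s+U_0+U_2)\,dv\le\int_{-B}^B\{f_1(s+v+U_2)+K\kappa\}\,dv\le1+\gamma/8 .$$

*Proof of (c).* By (D.1) and $1-x\le e^{-x}$, both $EH(\mathbf v_1')$ and $EH(\mathbf v_2)$ are at most $K_0$. Let $\mathcal E_1$ be the event that the string is good, $H(\mathbf v_1')\le K$ and $H(\mathbf v_2)\le K$. Then
$$P(\mathcal E_1^c)\le2\kappa+2K_0/K\le\gamma/4.$$
This event implies $\mathcal E_0$, and it involves neither $v$ nor the $\xi_j$ of part 2. On $\mathcal E_1$, the average of $\Lambda$ over those variables is at least $Q-\gamma/8$, where
$$Q=\int_{-B}^Bf_2(s+v+U_1)\,dv\in[0,1].$$
Let $V$ be an independent variable with density $\psi$. By (D.1), $E|U_1+U_2|\le6$. Hence, for large $N$,
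$$EQ=P(|V-s-U_1-U_2|\le B)\ge1-\frac4{\pi T}-\frac6{B-4}\ge1-\frac\gamma4 .$$
It follows that $E\Lambda\ge1-5\gamma/8$, and so $\sum_rw_r\ge1-\gamma$. $\square$

**Proof of Theorem 2.5.** Every pair in (M4) satisfies (M2) with $D=2$. Theorem 2.4 and the remark after (B.1) therefore give $e_{\rm diag}=1-\rho$ for $\rho\le1/2$.

*Lower bound.* We use the inequality of Carbery and Wright [2]. It states that a nonzero polynomial $Q$ of degree at most two in a nondegenerate normal vector satisfies
$$P\{|Q|\le t(EQ^2)^{1/2}\}\le C_1t^{1/2}\qquad(t>0),$$
where $C_1$ is absolute.

Let $(P,h)$ satisfy (M3), and fix $\mathbf x$. Some pattern $r\ni1$ has $\pi_r:=P(R=r|\mathbf x)\ge(1-\rho)2^{-q}$. The function $h_r$ is a polynomial of degree at most two in $\mathbf y_r$, with $E(h_r^2|\mathbf x)\ge\dot\mu^2/\sigma_1^2$. Taking $t=\{\pi_r/(2C_1)\}^2$ gives
$$E(g_rh_r^2|\mathbf x)\ge(\pi_r/2)\,t^2\,\dot\mu^2/\sigma_1^2.$$
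Hence $e_{\rm diag}\ge e_{\rm nor}\ge c_1(1-\rho)^532^{-q}$ for an absolute $c_1>0$.

*Upper bound for $e_{\rm diag}$ when $\rho>1/2$.* Apply Lemma D.2 with $N=q-1$, $\mathbf z=\mathbf y_{-1}$ and $\gamma=2-1/\rho$. Put
$$S=s(\mathbf x)+\mathbf a^\top\mathbf z,\qquad u_r=\rho\,w_r(\mathbf z_r;s(\mathbf x)).$$
Then $\varepsilon_1S$ is the score at $t=0$ of the normal model $Y_1=\mu_0+tS+\varepsilon_1$, so (M4) holds. The conditions of Lemma C.1 hold because $u\le\rho$. On $\mathcal Z$ we have $u\ge\rho(1-\gamma)=1-\rho$. Since $ES^4=O(N^2)$,
$$I_g(h)\le e^{-cN}+(ES^4)^{1/2}e^{-cN/2}\le e^{-c'q}\tag{D.3}$$
for large $q$, with $c'>0$ depending only on $\rho$. Take $s=1$ to obtain the claim.

*Upper bound for $e_{\rm nor}$.* Put $b=\lceil1/\rho\rceil$ and $N=\lfloor(q-1)/b\rfloor$. Let $\mathbf y_{-1}$ contain $N$ independent centered normal blocks $(Y_{j1},\dots,Y_{jb})$, each with inverse covariance $\mathbf 1\mathbf 1^\top+N^{-2}\mathbf I$. Leftover responses are independent, standard normal and always observed.

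The block sum $Z_j=\sum_lY_{jl}$ has variance at most one. Its conditional variance given any $b-1$ members of the block is $\sigma^2=1/(1+N^{-2})$. For each position $l$, write
$$Z_j=L_{jl}+\sigma z_{jl},\qquad L_{jl}=E(Z_j|Y_{jl'},\,l'\ne l).$$
Then $\mathrm{var}(L_{jl})\le N^{-2}$. The vector $\mathbf z^{(l)}=(z_{jl})_j$ is standard normal and independent of all responses outside position $l$.

Apply Lemma D.2 with $\gamma=\rho$, and put
$$S=s(\mathbf x)+\sum_ja_jZ_j,\qquad s_l=\Big\{s(\mathbf x)+\sum_ja_jL_{jl}\Big\}\Big/\sigma .$$
As before, $\varepsilon_1S$ is a normal score, now of type (M3).

For each $l$ and $r\subseteq[N]$, consider the pattern that omits position $l$ from the blocks outside $r$. Give it weight $w_r(\mathbf z^{(l)}_r;s_l)/b$, adding weights when patterns coincide. This weight depends only on values observed in that pattern. By (a), the weights sum to at most one, and each response is omitted with total weight at most $1/b\le\rho$.

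For this pattern, the conditional mean of $S$ is $\sigma(s_l+\sum_{j\in r}a_jz_{jl})$. By (b), the first term in Lemma C.1 is at most $e^{-cN}$.

By (c), $u\ge1-\rho$ unless $\mathbf z^{(l)}\notin\mathcal Z$ or $|\sum_ja_jL_{jl}|>1$ for some $l$. The last sum is centered normal with variance at most $1/N$. Thus
$$P(u<1-\rho)\le b(e^{-cN}+2e^{-N/2}).$$
As in (D.3), $I_g(h)\le e^{-c'q}$ for large $q$. Taking $s=1$ completes the proof. $\square$

## Appendix E. Proof of Corollary 2.1

If $\tau=0$, first decrease $\rho$ so that $\tau>0$ and $A<1/\tau$ still holds. For the first claim, use the mechanism of Appendix B and the model
$$Y_1=\mu_0(\mathbf x)+\{\mu_t(\mathbf x)-\mu_0(\mathbf x)\}\chi(\mathbf z)+\varepsilon_1,$$
with $\mathcal C=\{\mathbf 0\}$ and $\alpha$ small. When $\rho\le1/q$, use $\chi=1$ and delete $Y_1$ completely at random. For the second claim, use the last construction of Appendix D and the model
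$$Y_1=\mu_t(\mathbf x)+t\sum_ja_jZ_j+\varepsilon_1 .$$

Both families have the required conditional mean. Given $(\mathbf x,\mathbf y_{-1})$, both are normal location models, and by (2.2) the location has $L^2$ derivative $S$ at $t=0$. They are therefore differentiable in quadratic mean, with score (B.1).

Since $g$ does not depend on $t$, the law of $O$ is also differentiable in quadratic mean, with information $I_g(h)$. This is positive by Theorems 2.2 and 2.5. The local asymptotic minimax theorem [16, Theorem 8.11] states that, in such a model, the risk in the corollary is at least $1/I_g(h)$. The bounds on $I_g(h)$ in Appendices B and D give both claims. $\square$
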